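# A Polynomial-Time Approximation Scheme for Partially Interpretable Decision Lists with Short Rules over Independent Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially interpretable model answers some inputs with a decision list and passes the rest to a black box. Frost, Lipton, Mansour and Moshkovitz showed how to compete with the best list of length $k$, up to constant factors in length, coverage and mistakes. Their algorithm takes time exponential in $k$ and returns rules up to $k$ times more complex than the benchmark's. We show that both costs can be avoided when the features are categorical and independent and each rule has a bounded number of conditions. For every fixed $\epsilon>0$, our algorithm runs in polynomial time from random examples and returns at most $k$ rules from the original family. Their value is within $\epsilon$ of optimal for any given bounded linear trade-off between coverage and accuracy. The labels, the black box and the feature marginals are arbitrary. In particular, decision lists and DNFs of constant width are properly agnostically learnable to any constant excess error under every product distribution, with no increase in length or width.

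**Keywords:** Interpretability, Decision List, Proper Agnostic Learning, Approximation Schemes

## 1. Introduction

A person who is refused a loan may ask for a reason that is short and that applies to everyone in the same position. Decision lists give such reasons, but they can be less accurate than opaque models. Frost et al. (2024) reconcile the two goals by letting a list abstain in favor of a black box. The learner must then choose a few rules that cover many people and rarely err.

Their guarantee requires a search over all conjunctions of up to $k$ rules and negated rules. This is about as expensive as enumerating all lists of length $k$. Their experiments instead use rules with at most three conditions, a version to which the guarantee does not apply. This leaves a basic question: *when can a nearly optimal list of short rules be found in polynomial time?*

Some assumption is necessary. Under arbitrary distributions, it is NP-hard to find a list of single conditions that is 51% accurate, even when one that is 99% accurate exists (Feldman et al., 2012). We assume independent features and nothing about the labels.

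Even then, rules cannot be judged one at a time. Let each of $n$ bits equal 1 with probability $1/n$, and let the label be their parity. For large $n$, every rule with at most four conditions errs on more than 43% of the inputs that satisfy it. Now list all conjunctions of at most four positive conditions, longest first, each labeled by the parity of its length. This list errs on less than 1% of inputs. Pruning rules by their precision would discard all of it.

### 1.1. Our results

**Theorem 1 (main theorem, informal)** *Fix $w$ and $\epsilon$. For $n$ independent categorical features and arbitrary labels from a fixed set, Algorithm 1 runs in time $\mathrm{poly}(n,k)$. It returns a list of at most $k$ rules, each with at most $w$ conditions, whose coverage–accuracy utility is within $\epsilon$ of that of the best such list.*

Under the same assumptions, the theorem and its proof give three further results.

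1. **Simultaneous guarantees.** Suppose some list has length $k$, coverage $c$ and mistake rate $b$, for constants $b,c>0$. We find one with length at most $k$, coverage at least $c/2-\epsilon$ and mistake rate at most $2b$. Frost et al. obtain $4k$, $c/2$ and $4b$.
2. **Provable pruning.** Frost et al. ask for efficient algorithms that prune bad rules. We reduce the rule family to $O(k)$ candidates that still contain a nearly optimal list.
3. **Proper agnostic learning.** Decision lists and DNFs of width $w$ with $k$ terms can be learned to error $\mathrm{OPT}+\epsilon$ by a hypothesis of the same width and length.

These results extend to distributions with bounded density relative to a product distribution that can be sampled. The degree of the polynomial grows very quickly with $w$ and $1/\epsilon$, and we do not claim that the algorithm is practical.

### 1.2. Related work

Table 1 compares our guarantee with the closest earlier one. Other hybrid models appear in Wang and Lin (2021) and Ferry et al. (2023). Schwartz et al. (2026) study hybrid trees under the objective "error plus a price for deferring", which is one of the utilities we allow.

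Table 1: Guarantees against a list over $\mathcal R$ with length $k$, coverage $c$ and mistake rate $b$, for $0<\alpha<\beta<1$.

| | Frost et al. (2024) | Here (fixed $w,\epsilon$, with $b\ge\epsilon$) |
|---|---|---|
| Features | arbitrary | independent, categorical |
| Family $\mathcal R$ | arbitrary | at most $w$ conditions, closed under deleting conditions |
| Rules returned | conjunctions of $k$ rules or negations | members of $\mathcal R$ |
| Length | $k/\alpha$ | $k$ |
| Coverage | $(1-\beta)c$ | $(1-\beta)c-\epsilon$ |
| Mistake rate | $b/(\beta-\alpha)$ | $b/\beta$ |
| Time | $\lvert\mathcal R\rvert^{O(k)}$ | $\mathrm{poly}(n,k)$ |

Rivest (1987) learns lists of constant width without noise and without a guarantee on length. Polynomial regression learns them agnostically under product distributions (Blais et al., 2010), but returns a polynomial threshold function. Blanc et al. (2021) use pruning by influence to learn decision trees properly and agnostically, with queries and under the uniform distribution. Under that distribution, a list of constant width is close to a function of constantly many features. With rare feature values, as in the example above, it need not be.

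Our pruning uses influential sets of features, an idea from Bourgain's appendix to Friedgut (1999) and from Hatami (2012). Filmus and Minzer (2026) use such sets to approximate low-influence functions by decision lists. Applied to a list, their theorem increases the width exponentially and does not preserve the length. Our Claim 11 is a product-space form of the list compression of Lovett et al. (2020).

Our relaxation is that of Sherali and Adams (1990). Rounding by conditioning comes from Barak et al. (2011) and Raghavendra and Tan (2012), and Yoshida and Zhou (2014) apply it to dense constraint problems. Our problem is not dense in their sense, since rules that share a rare condition fire together far more often than independent rules would. We therefore condition separately around each rule, borrowing the use of random samples from hypergraph regularization (Ishigami, 2006; Austin, 2008).

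## 2. Problem formulation

An input $x$ has $n$ features, each with a countable set of values. An *item* is a pair (feature, value), and we identify $x$ with its set of items. A *term* $T$ is a set of items on distinct features, and $\mathrm{ft}(T)$ denotes those features. A *rule* $(T,o)$ has a label $o$ in a fixed finite set $\mathcal Y$. It *fires* on $x$ if $T\subseteq x$, and its *width* is $|T|$.

The family $\mathcal R$ consists of rules of width at most $w$ and is given by a membership test. We assume it is *closed*: if $(T,o)\in\mathcal R$ and $H\subseteq T$, then $(H,o)\in\mathcal R$. Examples are all rules of width at most $w$, and all such rules with the unfavorable label.

**Definition 2 (partially interpretable decision list; Frost et al., 2024)** *A list $L$ is a sequence of rules. Its output $L(x)$ is the label of the first rule that fires. If none fires, then $L(x)=\perp$ and the black box $f$ decides.*

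Examples $(x,y)$ are drawn from a distribution $\mathcal D$. We use four measures of quality.

1. **Length:** the number of rules.
2. **Coverage:** $\Pr[L(x)\ne\perp]$.
3. **Mistake rate:** $\Pr[L(x)\neq y\mid L(x)\ne\perp]$.
4. **Utility:** $\mathbb E\,u(x,y,L(x))$, for a given efficiently computable $u$ with values in $[0,1]$.

After rescaling, utility can express the accuracy of the combined model plus a reward for coverage.

We assume that $\Pr_{\mathcal D}[x]\le\kappa\,\mu(x)$ for all $x$, where $\mu$ is a product distribution that the learner can sample. Independent features are the case $\kappa=1$, in which examples from $\mathcal D$ suffice. Write $\mu(T)=\Pr_\mu[T\subseteq x]$. For $o\in O:=\mathcal Y\cup\{\perp\}$, put

$$F_o(x)=\frac{\Pr_{\mathcal D}[x]}{\kappa\,\mu(x)}\,\mathbb E[u(x,y,o)\mid x]\in[0,1],\qquad \mathrm{val}(L)=\mathbb E_{\mu}F_{L(x)}(x).$$

The utility of $L$ equals $\kappa\,\mathrm{val}(L)$. From now on, probabilities, norms and samples refer to $\mu$.

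## 3. Algorithm

The algorithm prunes the terms, solves a linear program over the survivors, and rounds the solution. Its parameters $d,\delta,Q,m,\tau_1,\dots,\tau_w$ are constants, fixed in the analysis.

**Pruning.** Let $E_i$ average over feature $i$, and let $\partial_i=\mathrm{Id}-E_i$. For a term $B$, let $\partial_B=\prod_{i\in\mathrm{ft}(B)}\partial_i$. Write $g|_H$ for $g$ with the items of $H$ fixed. Write $g=\sum_Wg^{=W}$ for the Efron–Stein decomposition, and $g^{\le d}$ for its part with $|W|\le d$.

For a family of terms $K$, and terms $H$ and $B\neq\emptyset$ on disjoint features with $|H\cup B|\le w$, define

$$\mathrm{inf}(H,B)=\sum_{o\in O}\Big\|\big((\partial_BF_o)|_{H\cup B}\big)^{\le d}\Big\|_2^2,$$

$$\mathrm{link}_K(H,B)=\sum_{\substack{T\in K\\ \mathrm{ft}(B)\subseteq\mathrm{ft}(T)}}\ \sum_{B'\subseteq B}\Pr[T\subseteq x\mid H\cup B'\subseteq x].$$

The first quantity measures whether $B$ affects the utility once $H$ holds. The second measures whether $B$ interacts with terms already kept. Let $\mathrm{score}_K=\mathrm{inf}+\mathrm{link}_K$.

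**Linear program.** Let $\Sigma=\{0\}\cup([Q]\times\mathcal Y)$. An assignment $Z\in\Sigma^K$ either omits a term or gives it a priority and a label. Sorting by priority, with ties broken in a fixed order, gives a list $L_Z$ of length $\mathrm{len}(Z)=\sum_T\mathbb I(Z_T\ne0)$. The output $L_Z(x)$ depends only on the coordinates in $K(x)=\{T\in K:T\subseteq x\}$.

A *pseudo-distribution of level $m$* consists of distributions $P_A$ on $\Sigma^A$, one for each set $A$ of at most $m$ coordinates, with consistent marginals. We require probability zero for rules outside $\mathcal R$. The program $\mathrm{LP}(k')$ is

$$\text{maximize }\ \mathbb E_x\Big[\mathbb I(|K(x)|\le m)\,\mathbb E_{Z\sim P_{K(x)}}F_{L_Z(x)}(x)\Big]\quad\text{subject to }\ \tilde{\mathbb E}\,(\mathrm{len}(Z)-k')^2=0 .$$

Here $\tilde{\mathbb E}$ expands the square and evaluates each monomial under the corresponding marginal of $P$.

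**Algorithm 1** Learning a partial list

1. $K\leftarrow\{\emptyset\}$.
2. Repeat $\lceil w/\epsilon\rceil$ times: simultaneously add to $K$ all terms $H\cup B$ with $H\in K$, $\mu(H\cup B)\ge\epsilon/k$ and $\mathrm{score}_K(H,B)\ge\delta$.
3. Let $P$ be the best solution among $\mathrm{LP}(0),\dots,\mathrm{LP}(k)$.
4. $Z\leftarrow\mathrm{Round}(K,w)$.
5. Delete uniformly random rules from $L_Z$ until at most $k$ remain, and return the list.

**Rounding.** A *system of width $j$* is a finite set $V$ of variables, each with a term $s(v)$ of size at most $j$. Different variables may have the same term. The *mass* of $V$ is $\sum_v\mu(s(v))$. We view $K$ as a system with $s(T)=T$. For sets of items $X,Y$ and a term $S$, let

$$V(X)=\{v:s(v)\subseteq X\},\qquad V_S=\{v:s(v)=S\},\qquad N(S,Y)=V(S\cup Y)\setminus V_S.$$

Given $Y$, call a term *top* if it has size $j$ and is disjoint from $Y$. Call a variable top if its term is. Let $V^Y$ be the system of non-top variables, with the new terms $s(v)\setminus Y$. It has width $j-1$, and it contains $N(S,Y)$ for every top $S$.

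**Algorithm 2** $\mathrm{Round}(V,j)$

1. If $j=0$, return a sample from $P_V$.
2. Choose $t$ uniformly from $\{0,\dots,\tau_j-1\}$. Let $Y$ be the union of the items of $2t$ independent samples.
3. Assign the variables of $V^Y$ by $\mathrm{Round}(V^Y,j-1)$.
4. Independently for each top $S$, sample $Z_{V_S}$ from $P_{V(S\cup Y)}$ conditioned on the values of $Z_{N(S,Y)}$.

Whenever a required distribution is undefined, the variables being sampled are set to 0.

Pruning takes time $(nk)^{O(w+d)}$. We will see that $|K|=O(k)$, so each program has size $k^{O(m)}$, up to a constant factor. Rounding takes polynomial time.

## 4. Provable guarantees

**Theorem 3 (main theorem)** *Fix $w$, $\kappa$, $\mathcal Y$ and $\epsilon>0$. In the setting of Section 2, there is a randomized algorithm that runs in time $\mathrm{poly}(n,k)$ and returns a list over $\mathcal R$ of length at most $k$. With probability at least $0.99$, its utility is within $\epsilon$ of the optimum over all such lists.*

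For agnostic learning, let $u$ be the indicator of a correct prediction, with $\perp$ read as a default label, and try each default. For DNFs, allow only the label 1 and read $\perp$ as 0. The theorem also gives separate bounds on the three parameters.

**Corollary 4** *In the same setting, suppose a list over $\mathcal R$ has length $k$, coverage at least $c$ and mistake rate at most a given $b\ge\epsilon$. Let $\beta\in(0,1)$ satisfy $(1-\beta)c>\epsilon$. In polynomial time, with probability at least $0.99$, one can find a list over $\mathcal R$ with length at most $k$, coverage at least $(1-\beta)c-\epsilon$ and mistake rate at most $b/\beta$.*

**Proof** Let $U=\text{coverage}\cdot(1-\frac\beta b\cdot\text{mistake rate})$. This is the expectation of $\mathbb I(o\ne\perp)(1-\frac\beta b\mathbb I(o\ne y))$, whose range has length at most $1/\epsilon$. The benchmark has $U\ge(1-\beta)c$. After rescaling, Theorem 3 with accuracy $\epsilon^2$ gives $U\ge(1-\beta)c-\epsilon>0$. Both bounds follow. ■

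### 4.1. Proof ideas

Call a family of terms $K$ *$M$-bounded* if

$$\sum_{T\in K,\ T\supseteq G}\mu(T\setminus G)\le M\quad\text{for every term }G.$$

In particular, at most $M$ of its terms fire on average. The first lemma says that pruning produces such a family at little cost.

**Lemma 5 (pruning)** *There are constants $d,\delta,M$, depending only on $w,\epsilon,|\mathcal Y|$, for which the family $K$ in Algorithm 1 is $M$-bounded and has at most $2Mk/\epsilon$ terms. For every list $L^*$ over $\mathcal R$ of length at most $k$, some list over $\mathcal R$ of length at most $k$ with terms in $K$ has value at least $\mathrm{val}(L^*)-4\epsilon$.*

We split each rule of $L^*$ into a *core* in $K$ and a *tail*, and test all tails on one independent input $z$. Once $z$ is fixed, each rule either disappears or shrinks to its core, so neither length nor width increases. Small influence alone does not justify this step, because the same item may lie in one rule's tail and another's core. The link score controls that interaction.

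The second lemma replaces the order of the list by constantly many priorities.

**Lemma 6 (priorities)** *For all $j,M,\eta$ there is $Q$ with the following property. Every linearly ordered system $V$ of width $j$ and mass at most $M$ has a map $\lambda:V\to[Q]$ that is strictly increasing on $V(x)$ with probability at least $1-\eta$.*

The third says that rounding preserves what two random inputs can observe.

**Lemma 7 (rounding)** *For all $j,M,|\Sigma|,\eta$ there are $\tau_1,\dots,\tau_j$ and $m_0$ with the following property. Let $V$ have width $j$ and mass at most $M$, and let $P$ have level $m\ge m_0$. Let $\hat P$ be the law of $\mathrm{Round}(V,j)$, and let $X$ be the union of two independent samples. Then*

$$\mathbb E_X\,\mathrm{TV}\big(\hat P_{V(X)},P_{V(X)}\big)\le\eta,$$

*where the distance is taken to be 1 if $|V(X)|>m$.*

Both lemmas are proved by induction on the width. Around a fixed term, the rest of a random input looks like one more sample added to $Y$, and one more sample rarely matters. In Lemma 7, one input controls the utility and two control the variance of the length. The proofs are in Appendix A.

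### 4.2. Generalization

The algorithm needs no queries and no prior knowledge of the marginals.

**Claim 8** *With probability at least $0.999$, polynomial time and polynomially many samples suffice for the following.*

*(a) Line 2 adds every term that passes its test, and adds only terms that pass it with the thresholds $\epsilon/2k$ and $\delta/2$.*

*(b) The objective in Line 3 is estimated within $\epsilon$, simultaneously for all $P$.*

The proofs in Appendix A allow for this slack.

## 5. Extensions and limits

**Numerical features.** If a feature is divided into constantly many bins, any condition on its bins is a union of constantly many items. Expanding the benchmark's rules shows that Theorem 3 competes with such conditions using $O(k)$ rules. When only one label needs an explanation, the same is true for arbitrary real thresholds.

**Claim 9** *Keep the other assumptions of Theorem 3, but let some features be real, with known continuous marginals under $\mu$. Consider lists of $k$ rules of width at most $w$ that share one label and test each real feature against at most one threshold per rule. In polynomial time, with probability at least $0.99$, one can come within $\epsilon$ of their best utility. The output has $O(k)$ rules with that label, each with at most $w$ equality or interval conditions.*

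**Limits.** Two natural strengthenings of Theorem 3 are ruled out.

**Claim 10** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$:*

*(a) The running time cannot also be polynomial in $1/\epsilon$, even for $w=\kappa=1$.*

*(b) For $w=3$ and some constant $\epsilon$, the theorem fails for mixtures of three product distributions.*

## 6. Conclusion

For short rules over independent categorical features, any bounded linear trade-off between coverage and accuracy has a polynomial-time approximation scheme under an exact length budget.

Several questions remain. Linear utilities recover only the convex hull of the coverage–error frontier, and we do not know how to achieve coverage $c-\epsilon$ and mistake rate $b+\epsilon$ together at every feasible point. We also leave open lists that use both labels with arbitrary real thresholds, and a practical dependence on $w$ and $\epsilon$.

## Appendix A. Proof of main theorem

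We repeatedly use the fact that deleting rules changes a list's output only where a deleted rule was the first to fire.

If $K$ is $M$-bounded and $|H|\le w$, then grouping the terms $T$ by $T\cap H$ gives

$$\sum_{T\in K}\Pr[T\subseteq x\mid H\subseteq x]\le2^wM,\qquad\text{and hence}\qquad\mathbb E|K(x)|^2\le2^wM^2.\tag{1}$$

### A.1. Pruning

**Claim 11** *Every list of width at most $w$ has a sublist with $\sum_r\mu(T_r)\le4^w/\epsilon$ whose output differs with probability at most $\epsilon$.*

**Proof** Let $p_r$ be the probability that no rule before $r$ fires, given that $r$ fires. For a set $W$ of features outside $\mathrm{ft}(T_r)$, let $a_r(W)$ be the probability that no earlier term is contained in $T_r\cup x_W$. For complementary sets $W,W'$, these two events are independent, and both hold when no earlier rule fires. So $a_r(W)a_r(W')\ge p_r$. By the AM–GM inequality, $\mathbb E_Wa_r(W)\ge\sqrt{p_r}$ for uniform $W$.

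Now keep each item of $x$ independently with probability $1/2$. Rule $r$ is the first whose term is contained in the kept items with probability at least $2^{-w}\mu(T_r)\sqrt{p_r}$. These events are disjoint, so

$$\sum_r\mu(T_r)\sqrt{p_r}\le2^w.$$

Retain the rules with $\sqrt{p_r}\ge\epsilon2^{-w}$. They satisfy the stated bound, and the others satisfy $\sum\mu(T_r)p_r\le\epsilon$. ■

Let $K_j$ be the family after $j$ rounds of Line 2, and let $J=\lceil w/\epsilon\rceil$.

**Claim 12** *$K_J$ is $M$-bounded for some $M$ depending only on $w,\epsilon,d,\delta,|O|$.*

**Proof** The family $K_0$ is 1-bounded. Suppose $K_j$ is $M_j$-bounded. Fix terms $H,G$ on disjoint features with $|H\cup G|\le w$.

Let $\Phi=(\partial_GF_o)|_{H\cup G}$, so that $|\Phi|\le2^w$. Consider the sum $\sum_{B\supseteq G}\mu(B\setminus G)\,\mathrm{inf}(H,B)$. For fixed $o$ and $U=\mathrm{ft}(B\setminus G)$, the contribution is

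$$\sum_{W\supseteq U,\ |W\setminus U|\le d}\|\Phi^{=W}\|_2^2.$$

Each $W$ occurs for at most $2^{w+d}$ sets $U$. The whole sum is therefore at most $|O|\,2^{3w+d}$.

Next consider $\sum_{B\supseteq G}\mu(B\setminus G)\,\mathrm{link}_{K_j}(H,B)$. For each $T\in K_j$ there are at most $3^w$ choices of $\mathrm{ft}(B')\subseteq\mathrm{ft}(B)\subseteq\mathrm{ft}(T)$. For each choice, averaging over the values of $B\setminus G$ gives $\Pr[T\subseteq x\mid H\cup G'\subseteq x]$ for some $G'\subseteq G$. Summing over all $G'$ and using (1) bounds the total by $12^wM_j$. Thus

$$\sum_{B\supseteq G}\mu(B\setminus G)\,\mathrm{score}_{K_j}(H,B)\le C_j:=|O|\,2^{3w+d}+12^wM_j.$$

Every added term $H\cup B$ has score at least $\delta/2$. A given subterm can be split between $H$ and $B$ in at most $2^w$ ways. So $K_{j+1}$ is $M_{j+1}$-bounded with $M_{j+1}=M_j+2^{w+1}M_jC_j/\delta$. ■

**Proof of Lemma 5** Claim 12 gives boundedness. Every term of $K$ has probability at least $\epsilon/2k$, so $|K|\le2Mk/\epsilon$.

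**Choosing the cores.** Delete from $L^*$ the rules with $\mu(T_r)<\epsilon/k$, and then apply Claim 11. This costs at most $2\epsilon$.

For each remaining rule, set $H_r^0=\emptyset$. If some nonempty $B\subseteq T_r\setminus H^j_r$ has $\mathrm{score}_{K_j}(H^j_r,B)\ge\delta$, set $H_r^{j+1}=H_r^j\cup B$ for one such $B$. Otherwise set $H_r^{j+1}=H_r^j$. By induction, $H_r^j\in K_j$.

Each sequence changes at most $w$ times. Weight each rule by the probability that it is the first to fire. For some $j<J$, the rules with $H_r^{j+1}\ne H_r^j$ have total weight at most $w/J\le\epsilon$. Delete them too, and call the result $L$. Call $H_r=H_r^j$ the core of $r$, and $T_r\setminus H_r$ its tail. Every rule of $L$ satisfies

$$\mathrm{score}_{K_j}(H_r,B)<\delta\quad\text{for all nonempty }B\subseteq T_r\setminus H_r.\tag{2}$$

**The hybrids.** Let $z$ be an independent sample. In hybrid $h\in\{0,\dots,n\}$, tail items on features $1,\dots,h$ are tested against $z$, and all other items against $x$. An output $o$ always earns $F_o(x)$. Rule $r$ fires with probability $\mu(T_r)$ in every hybrid.

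Hybrid 0 is $L$. For fixed $z$, hybrid $n$ is a list of at most $k$ cores, and its rules lie in $\mathcal R$ because $\mathcal R$ is closed. It suffices to show that the expected earnings of these two hybrids differ by at most $\epsilon$.

Fix a feature $i$. Let $\mathcal A$ be the rules with $i$ in the tail, and $\mathcal C$ the rules with $i$ in the core. For $h\in\{i-1,i\}$, let $\Gamma_h$ be the earnings of $L$ minus those of $L\setminus\mathcal A$ in hybrid $h$. The list $L\setminus\mathcal A$ behaves identically in both hybrids, so we must bound $\mathbb E[\Gamma_{i-1}-\Gamma_i]$. Define $\Gamma'_h$ in the same way, with $\mathcal C$ deleted from both lists.

**Bounding the interaction with cores.** We have $\Gamma_h=\Gamma_h'$ unless a rule of $\mathcal A$ and a rule of $\mathcal C$ both fire.

Condition on $r\in\mathcal A$ firing. This conditions $x$ on containing the part $S$ of $T_r$ that is tested against $x$, where $S\supseteq H_r$. If a rule of $\mathcal C$ fires, then $x$ contains some $T\in K_j$ with $i\in\mathrm{ft}(T)$. For such a $T$, let $B$ be the part of the tail of $r$ on $\mathrm{ft}(T)$. It is nonempty, and by independence

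$$\Pr[T\subseteq x\mid S\subseteq x]=\Pr[T\subseteq x\mid H_r\cup(B\cap S)\subseteq x].$$

The right side is a summand of $\mathrm{link}_{K_j}(H_r,B)$. By (2), the sum over $T$ is at most $2^w\delta$. Since $|\Gamma_h-\Gamma'_h|\le2$,

$$|\mathbb E\Gamma_h-\mathbb E\Gamma_h'|\le2^{w+1}\delta\sum_{r\in\mathcal A}\mu(T_r).\tag{3}$$

**Bounding the interaction with the utility.** In either hybrid, $\Gamma'_h=\sum_o\sum_{r\in\mathcal A}F_o(x)\,g_{r,o}$, where

$$g_{r,o}=\mathbb I(r\text{ fires first in }L\setminus\mathcal C)\cdot\big(\mathbb I(o_r=o)-\mathbb I(L\setminus(\mathcal A\cup\mathcal C)\text{ outputs }o)\big).$$

In hybrid $i$, the function $g_{r,o}$ reads $z_i$ in place of $x_i$ and does not depend on $x_i$. Exchanging $x_i$ and $z_i$ gives

$$\mathbb E[\Gamma'_{i-1}-\Gamma'_i]=\sum_o\sum_{r\in\mathcal A}\mathbb E[\partial_iF_o\cdot g_{r,o}],\tag{4}$$

with $g_{r,o}$ evaluated in hybrid $i-1$.

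The function $g_{r,o}$ vanishes unless $r$ fires. Condition on that event and fix $z$. Let $S$ again be the part of $T_r$ tested against $x$, which includes feature $i$. Then $g=g_{r,o}$ is a $\{-1,0,1\}$-valued function of the features outside $S$. It is determined by the first firing rules of two lists of width at most $w$.

Resampling a feature $l$ changes a list's first firing rule only if the old or the new first rule tests $l$. Summed over $l$, these probabilities total at most $2w$ per list. Since $\|\partial_lg\|_2^2$ is at most twice the probability that $g$ changes,

$$\sum_W|W|\,\|g^{=W}\|_2^2=\sum_l\|\partial_lg\|_2^2\le8w,\qquad\text{so}\qquad\|g-g^{\le d}\|_2\le\sqrt{8w/d}.$$

Expand $\mathrm{Id}=\partial_l+E_l$ over the features $l\neq i$ of $S\setminus H_r$. This writes $(\partial_iF_o)|_S$ as a sum of at most $2^w$ functions. Each is obtained from $(\partial_BF_o)|_{H_r\cup B}$, for some nonempty $B\subseteq S\setminus H_r$, by averaging over the other features of $S$. Averaging is a contraction and commutes with truncation to degree $d$. So (2) gives

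$$\big\|((\partial_iF_o)|_S)^{\le d}\big\|_2\le2^w\sqrt\delta.$$

Both $g$ and $\partial_iF_o$ are bounded by 1 in absolute value. Applying Cauchy–Schwarz separately to the low and high degrees bounds the absolute value of each summand of (4) by $\mu(T_r)(2^w\sqrt\delta+\sqrt{8w/d})$.

**Summing over features.** Each rule belongs to $\mathcal A$ for at most $w$ features. By (3), (4) and Claim 11, the expected earnings of hybrids 0 and $n$ differ by at most

$$\frac{w4^w}{\epsilon}\Big(2^{w+2}\delta+|O|\big(2^w\sqrt\delta+\sqrt{8w/d}\big)\Big).$$

Choose $d$ large and $\delta$ small so that this is at most $\epsilon$. Then some $z$ gives a list of value at least $\mathrm{val}(L^*)-4\epsilon$. ■

### A.2. Priorities and rounding

Let $V$ have width $j$ and mass at most $M$. We need three observations.

First, a term $T$ lies in a union of $t$ samples with probability at most $t^{|T|}\mu(T)$. Also, $\mu(T\setminus Y)=\Pr_x[T\subseteq Y\cup x]$. So if $Y$ is a union of $t$ samples, then

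$$\mathbb E|V(Y)|\le\max(t,1)^jM,\qquad\mathbb E\,\mathrm{mass}(V^Y)\le(t+1)^jM.\tag{5}$$

Second, let $X$ be a union of $a$ samples, and let $\phi\ge0$ be a nondecreasing function on sets of items. Then

$$\mathbb E[\mathbb I(S\subseteq X)\,\phi(X)]\le a^{|S|}\mu(S)\,\mathbb E\,\phi(X\cup S).\tag{6}$$

To see this, take a union bound over the ways to assign the items of $S$ to the samples. Conditioning on an assignment only overwrites the corresponding coordinates, which produces a subset of $X\cup S$.

Third, $V(X\cup Y)$ is the disjoint union of $V^Y(X)$ and the sets $V_S$ for top $S\subseteq X$. For these $S$, we have $N(S,Y)\subseteq V^Y(X)$.

**Proof of Lemma 6** If $j=0$, then $|V|\le M$ and the claim is immediate. Let $j\ge1$.

For $|s(v)|=j$, let $\pi(v,Y)$ be the last element of $N(s(v),Y)$ that precedes $v$. If there is none, let it be a dummy element that precedes all of $V$.

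Suppose $Y'$ is a union of $t+1$ samples. The term of $\pi(v,Y')$ is contained in $s(v)$ together with at most $j$ of them, and omitting any other sample leaves $\pi$ unchanged. By symmetry, omitting the last sample changes $\pi$ with probability at most $j/(t+1)$.

Now let $Y$ be a union of $t$ samples. Call $x$ *bad* if $\pi(v,Y\cup x)\ne\pi(v,Y)$ for some top $v\in V(x)$. For each $v$, the indicator of this change is nondecreasing in the added set and is unaffected by adding $s(v)$. By (6), $x$ is bad with probability at most $jM/(t+1)$. Choose $t$ so that this is at most $\eta/9$. By (5) and Markov's inequality, we can fix $Y$ such that

$$\Pr_x[x\text{ is bad}]\le\eta/3,\qquad\mathrm{mass}(V^Y)\le3(t+1)^jM.$$

Apply the induction hypothesis to $V^Y$ with error $\eta/3$ to obtain $\lambda'$. Give the dummy element the value 0. Let $R=\lceil3M/\eta\rceil$, and define

$$\lambda(v)=\begin{cases}(\lambda'(v),\,0)&v\text{ not top},\\ \big(\lambda'(\pi(v,Y)),\ \min\{R,\ \text{rank of }v\text{ in }V_{s(v)}\}\big)&v\text{ top}.\end{cases}$$

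Ranks start at 1, and pairs are ordered lexicographically. The number of possible pairs depends only on $j,M,\eta$.

With probability at least $1-\eta$, the input $x$ is not bad, $|V(x)|\le R$, and $\lambda'$ is strictly increasing on $V^Y(x)$. Assume this, and take $v<v'$ in $V(x)$. The elements at which $\lambda'$ is evaluated lie in $V^Y(x)$ or are the dummy. There are three cases.

- If $v'$ is not top, the first coordinate strictly increases.
- If $v'$ is top and $s(v)=s(v')$, the first coordinate does not decrease and the second strictly increases.
- If $v'$ is top and $s(v)\ne s(v')$, then $v\in N(s(v'),Y\cup x)$. Since $x$ is not bad, $\pi(v',Y)\ge v$. The first coordinate strictly increases unless $v=\pi(v',Y)$. In that case $v$ is not top, and the second coordinate strictly increases.

In every case $\lambda(v)<\lambda(v')$. ■

**Proof of Lemma 7** If $j=0$, then $|V|\le M$, and rounding is exact for $m\ge M$. Let $j\ge1$ and $\tau=\tau_j$.

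**An entropy potential.** Let $\mathsf H$ denote entropy under $P$. For $|S|=j$, define

$$h(S,Y)=\begin{cases}\mathsf H(Z_{V_S}\mid Z_{N(S,Y)})&\text{if }|V(S\cup Y)|\le m,\\0&\text{otherwise.}\end{cases}$$

This function is nonincreasing in $Y$, is unchanged by adding $S$ to $Y$, and lies between 0 and $|V_S|\ln|\Sigma|$.

**The error of one step.** Fix $X,Y$ with $|V(X\cup Y)|\le m$. Let $P'$ be the law on $V(X\cup Y)$ obtained by drawing $Z_{V^Y(X)}$ from $P$ and then performing Line 4 of Algorithm 2. With $S$ ranging over the top terms contained in $X$,

$$\begin{aligned}\mathrm{KL}(P_{V(X\cup Y)}\,\|\,P')&=\sum_Sh(S,Y)-\mathsf H\big((Z_{V_S})_S\mid Z_{V^Y(X)}\big)\\&\le\sum_S\big(h(S,Y)-h(S,Y\cup X)\big).\end{aligned}$$

The inequality uses the chain rule and then conditions each block on all other variables of $V(X\cup Y)$.

Let $Y_t$ be a union of $2t$ samples. Each difference above is nonnegative and nondecreasing in $X$. By (6), the expectation of the last sum is at most

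$$\sum_{|S|=j}2^j\mu(S)\cdot\frac1\tau\sum_{t=0}^{\tau-1}\mathbb E\big[h(S,Y_t)-h(S,Y_{t+1})\big]\le\frac{2^jM\ln|\Sigma|}{\tau},$$

because the inner sum telescopes. Choose $\tau$ large. By the Pinsker and Jensen inequalities, the distance between $P_{V(X\cup Y)}$ and $P'$ then contributes at most $\eta/4$ in expectation.

**The remaining errors.** By (5), $\Pr[|V(X\cup Y)|>m]\le(2\tau)^jM/m$, which is at most $\eta/4$ for large $m$. Also by (5), $\mathrm{mass}(V^Y)$ exceeds $M'=4(2\tau)^jM/\eta$ with probability at most $\eta/4$.

When the mass is at most $M'$, apply the induction hypothesis with parameters $j-1,M',|\Sigma|,\eta/4$. Given $Y$, the actual output and $P'$ come from applying the same sampling step to two laws on $V^Y(X)$. Their distance is at most the distance between those laws, which contributes at most $\eta/4$ in expectation.

The four errors sum to at most $\eta$. By convexity, averaging over $Y$ does not increase the distance. ■

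### A.3. Completing the proof

**Proof of Theorem 3** Take $d,\delta,M$ from Lemma 5. Take $Q$ from Lemma 6 with parameters $w,M,\epsilon$. Put $C=2+8\cdot2^wM^2/\epsilon^2$, and choose $\eta\le\epsilon$ with $2C\sqrt\eta\le\epsilon^2$. Take the remaining parameters from Lemma 7, with $m\ge\max(2,M/\epsilon)$. Condition on the success of Claim 8, and fix a list $L^*$ over $\mathcal R$ of length at most $k$.

**Bounding the value.** Take the list from Lemma 5 and keep only the first occurrence of each term. Assign priorities to its terms by Lemma 6. This gives $Z^*$ with $\mathrm{len}(Z^*)\le k$ and $\mathrm{val}(L_{Z^*})\ge\mathrm{val}(L^*)-5\epsilon$.

The point mass at $Z^*$ is feasible for $\mathrm{LP}(\mathrm{len}(Z^*))$, and $\Pr[|K(x)|>m]\le\epsilon$. Allowing $2\epsilon$ for estimation, the solution $P$ chosen in Line 3 has true objective at least $\mathrm{val}(L^*)-8\epsilon$. By Lemma 7,

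$$\mathbb E\,\mathrm{val}(L_Z)\ge\mathrm{val}(L^*)-9\epsilon.$$

**Bounding the length.** Suppose $P$ is feasible for $\mathrm{LP}(k')$. Define

$$\psi(x,Z)=\sum_{T\in K(x)}\frac{\mathbb I(Z_T\ne0)}{k\,\mu(T)}-\frac{k'}k,\qquad\theta(x)=1+\frac{2|K(x)|}\epsilon.$$

As a polynomial in the indicators, $\psi(x,\cdot)$ has coefficients of total absolute value at most $\theta(x)$. By (1), $\mathbb E\,\theta^2\le C$. For independent $x,x'$ we have the polynomial identity

$$\mathbb E_{x,x'}[\psi(x,Z)\psi(x',Z)]=(\mathrm{len}(Z)-k')^2/k^2.$$

The right side has $\tilde{\mathbb E}$ equal to zero.

Let $\Delta$ be the distance in Lemma 7 for $X=x\cup x'$. For fixed $x,x'$, the expectation of $\psi(x,Z)\psi(x',Z)$ under rounding differs from its value under $\tilde{\mathbb E}$ by at most $2\theta(x)\theta(x')\Delta$. This also holds when $\Delta=1$ by convention, because of the bound on the coefficients. By Cauchy–Schwarz,

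$$\mathbb E\,(\mathrm{len}(Z)-k')^2/k^2\le2C\sqrt\eta\le\epsilon^2.$$

Line 5 deletes any given rule with probability at most $(\mathrm{len}(Z)-k)_+/k$. Since $k'\le k$, the expectation of this quantity is at most $\epsilon$. The returned list therefore has expected value at least $\mathrm{val}(L^*)-10\epsilon$.

**Success probability.** The output is always a list over $\mathcal R$ of length at most $k$, so its gap to the optimum is nonnegative. Since $L^*$ was arbitrary, Markov's inequality shows that the gap is at most $20\epsilon$ with probability at least $1/2$.

Repeat Lines 4–5 ten times and select the best list on a fresh sample, estimating values within $\epsilon$. The gap is then at most $22\epsilon$, with overall probability at least $0.99$. Replacing $\epsilon$ by $\epsilon/(22\kappa)$ proves the theorem. ■

## Appendix B. Generalization

**Proof of Claim 8** Using empirical frequencies, retain every value of probability at least $\epsilon/k$ and none of probability below $\epsilon/2k$. In each feature, merge the other values into one symbol that no rule may use. Replace $F_o$ by its conditional expectation given the merged input.

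This preserves the value of every list that uses only retained values. That includes $L^*$ after the first deletion in the proof of Lemma 5. Each feature now has at most $2k/\epsilon+1$ values, so the number $N$ of terms of size at most $w+d$ is polynomial.

By Hoeffding's inequality, for any inverse polynomial $\xi$ we can estimate both of the following within $\xi$, for all such terms $S$:

$$\mu(S)\qquad\text{and}\qquad\mathbb E_\mu[F_o\,\mathbb I(S\subseteq x)]=\kappa^{-1}\mathbb E_{\mathcal D}[u(x,y,o)\,\mathbb I(S\subseteq x)].$$

The link score is a sum of polynomially many products of item probabilities, so it can be estimated accurately. For the influence, the Efron–Stein formula gives

$$\mathrm{inf}(H,B)=\sum_o\sum_{A}\mu(A)\Big(\sum_{S\subseteq B\cup A}(-1)^{|(B\cup A)\setminus S|}\,\mathbb E[F_o\mid H\cup S\subseteq x]\Big)^2.$$

Here $A$ ranges over terms of size at most $d$ on features outside $H\cup B$. We need this quantity only when $\mu(H\cup B)\ge\epsilon/2k$.

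Clip the estimated conditional expectations to $[0,1]$. The terms $A$ with $\mu(A)<\sqrt\xi$ contribute error $O(N\sqrt\xi)$. For the others, each conditioning event has probability at least $\epsilon\sqrt\xi/2k$, so each conditional expectation has error $O(k\sqrt\xi/\epsilon)$. A suitable $\xi$ thus gives scores within $\delta/4$ and probabilities within $\epsilon/4k$. Testing against $3\delta/4$ and $3\epsilon/4k$ proves (a).

The objective of the program is a combination, with weights in $[0,1]$, of the numbers $\mathbb E_\mu[F_o\,\mathbb I(K(x)=A)]$ for $A\subseteq K$ with $|A|\le m$. There are polynomially many of them. Estimating them on fresh examples to total error $\epsilon$ proves (b). ■

## Appendix C. Extensions and limits

**Proof of Claim 9** Transform each real feature to be uniform on $[0,1]$, and let $\gamma=\epsilon/(16\kappa w)$. Cut $[0,1]$ into bins at the points $(1+\gamma)^{-j}$ and $1-(1+\gamma)^{-j}$, for $j\ge0$.

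Replace a condition $x_i\le a$ by the union of the bins inside $[\gamma a,\min(a,1-\gamma)]$. There are $O(\gamma^{-1}\log(1/\gamma))$ such bins, and they miss at most a $4\gamma$ fraction of $[0,a]$. Treat $x_i\ge a$ symmetrically.

Make these replacements one feature at a time. Call $i$ *pivotal* for $x$ if, just before step $i$, the input is covered and every rule firing on it tests $i$. Only such inputs can lose coverage at step $i$. With the other features fixed, the pivotal values of $x_i$ form a union of at most two tails. So step $i$ loses coverage at most $8\gamma\Pr[i\text{ is pivotal}]$.

For fixed $x$, the set of firing rules only shrinks. A rule that survives longest tests every pivotal feature, so there are at most $w$ of them. The output therefore changes on $\mu$-probability at most $8\gamma w$, which costs at most $\epsilon/2$ in utility.

Each modified rule is a union of constantly many terms over bins. Apply Theorem 3 to the binned features, with length $O(k)$ and accuracy $\epsilon/2$. ■

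**Proof of Claim 10** Use one label. Let abstaining have utility $1/2$, and let covering $x$ have utility $(1+g(x))/2$, for a gain $g(x)\in[-1,1]$.

(a) Given a graph on $n\ge2$ vertices, let each of $n$ bits be 1 with probability $1/(n+1)$, and set $k=n$. The points $0$, $e_i$ and $e_i+e_j$ have probabilities $q$, $q/n$ and $q/n^2$, where $q\ge1/e$. Assign gain $-1$ to $0$, gain $-1/n^2$ to each $e_i$, gain $1$ to $e_i+e_j$ for each edge, and gain 0 elsewhere.

A list that covers $0$ has negative expected gain. Any other list consists of the rules $x_i=1$ for $i$ in some set $A$. Its expected gain is

$$\frac q{n^3}\big(n\cdot\#\{\text{edges meeting }A\}-|A|\big).$$

The maximizers are the minimum vertex covers, and distinct values differ by at least $q/n^3$.

(b) Consider three-dimensional matching with $N\ge2$ vertices in each part. For some constant $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from those with no matching of size $(1-\gamma)N$ (Petrank, 1994). In the second case, any $N$ triples touch at most $3N-\gamma N$ vertices.

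Use one bit per vertex and three equally likely components. In component $j$, the bits of part $j$ are independently 1 with probability $1/(N+1)$, and all other bits are 1. Let $q=(1-\frac1{N+1})^N\geq1/e$. The gain is $-1$ if some part has no ones, $1/4$ if some part has exactly one, and 0 otherwise. Let $\mathcal R$ consist of the positive conjunctions on subsets of the given triples, and set $k=N$.

A rule that omits a part loses $q/3$, which exceeds the total available gain $q/4$. A list of full triples gains $q/(12N)$ for each vertex it touches. The optimal utilities in the two cases therefore differ by a constant. ■
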